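# Best rate exponents for a class of nonparametric predictors under super-smooth measurement errors: a threshold at k = 7

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regressor is measured with one error in the sample and with another out of sample, prediction requires a partial deconvolution. For this problem Mynbaev and Martins-Filho (2015) proposed estimators $\hat\mu_k$, $k=1,2,\dots$, built from $k$ dilations of a seed kernel, and left the choice of $k$ open. We find, for every $k$, the best exponent in the worst-case pointwise rate of convergence of $\hat\mu_k$. The error distributions are known and super-smooth, the past errors satisfy derivative and tightness conditions, and the future error is less smooth than the past ones. Seeds and bandwidths are nonrandom and may vary with the sample size, subject to boundedness and localization conditions. The best exponent is an explicit function of the density of the zeros of a Dirichlet polynomial in the right half-plane. It equals the minimax exponent if and only if $k\le 6$. Under normal errors and for $k\ge7$, every such seed loses a power of the sample size, and the best exponent decreases to zero like $k^{-1+o(1)}$. If the seed is fixed and has an absolute moment of order greater than two, every $k\ge2$ falls short of the minimax exponent.

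**Keywords and phrases.** Measurement errors, nonparametric prediction, lower bounds, flat-top kernels, Dirichlet polynomials.

**AMS-MS Classification.** 62G08, 62G20, 30B50.

## 1 Introduction

A response $Y$ often has to be predicted from a regressor that is measured more accurately in the future than it was in the past. In the model of Carroll et al. (2009), hereafter CDH, the sample consists of pairs $(Y_j,W_j)$ with $W_j=X_j+U_j$, the future regressor is $T=X+U^F$, and the target is $\mu(x)=E(Y|T=x)$. Mynbaev and Martins-Filho (2015), hereafter MMF, embedded the CDH estimator in a class $\{\hat\mu_k\}$. The $k$th member uses the kernel $M_k$ of Mynbaev and Martins-Filho (2010), a combination of $k$ dilations of a seed kernel $K$. In the limit theorem of MMF, raising $k$ multiplies the variance by less than four, and in their simulations it lowers the bias. They leave open how the order of the bias depends on $k$ and how $k$ should be chosen.

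This paper determines how far the rates of these estimators can be improved when the errors are super-smooth, satisfy Assumption 2.1 below, and the future error is the least smooth. First, we solve an extremal problem for the kernels: how large a part of the support of the Fourier transform of $M_k$ can be covered by an interval around zero on which the transform equals one? The answer is a number $\theta_k$ determined by the zeros of a Dirichlet polynomial. We prove that $\theta_k=1$ exactly when $k\le6$, and that $\theta_k=k^{-1/2+o(1)}$.

Second, we show that $\theta_k$ determines the best exponent of the worst-case pointwise rate over all admissible seeds and bandwidths (Assumption 3.1). For example, let the past errors be $N(0,\sigma^2)$ and the future error $N(0,\kappa\sigma^2)$, where $0<\kappa<1$. The consistency theorem of MMF then gives a logarithmic rate. We find that the best and the minimax powers of $1/n$ are, respectively,
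$$\frac{\kappa\theta_k^2}{2(1-\kappa+\kappa\theta_k^2)}\qquad\text{and}\qquad\frac\kappa2 .$$
Thus suitable seeds bring $\hat\mu_1,\dots,\hat\mu_6$ arbitrarily close to the minimax power, while no admissible seed does so for any $k\ge 7$. The lower bound holds in probability, allows the seed to change with $n$, and does not require its Fourier transform to have compact support.

Minimax rates for smooth targets under super-smooth noise are well studied; see Butucea and Tsybakov (2008) and, for normal mixtures, Kim and Sen (2026). Our minimax benchmark is of this known type and is proved only for completeness. The use of flat-top kernels for very smooth targets is also known (Politis and Romano, 1999), and combining dilations to reduce bias goes back to Schucany and Sommers (1977). To our knowledge, this literature contains no lower bound that holds for all seeds of such a combination.

We borrow several tools from analysis. The zero count in Lemma 1 is a case of the theory of Jessen and Tornehave (1945). Treating the numbers $p^{-s}$ as independent variables is Bohr's idea, which Turán (1948) applied to sections of the zeta function. Gonek and Ledoan (2010) use, for those sections, the mean-square bound that appears in the proof of Theorem 2. That zeros of a Mellin transform obstruct representation by dilations is familiar from Beurling (1955).

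Section 2 treats the kernels and section 3 the rates. Section 4 examines particular seeds and section 5 concludes. The proofs are in the appendix.

## 2 Flat-top kernels in the class

We write $\mathcal F_g(t)=\int e^{itu}g(u)du$ and $\|\cdot\|_p$ for the $L_p$ norm. The letter $c$ stands for positive constants that may change from line to line. Zeros are counted with multiplicity.

### 2.1 The model and the estimators

Let $Y_j=g(X_j)+\varepsilon_j$ and $W_j=X_j+U_j$ for $j=1,\dots,n$. All $X_j,U_j,\varepsilon_j$ are independent, $E\varepsilon_j=0$, and the $X_j$ have density $f_X$. The errors $U_j$ and $U^F$ have known characteristic functions $\phi_j$ and $\phi_F$, and $\phi_j$ may depend on $n$. Then $\mu=d_T/f_T$, where $f_T=f_X*f_{U^F}$ and $d_T=(gf_X)*f_{U^F}$. The following assumption is in force throughout.

**Assumption 2.1.** *(1) The laws of the $U_j$ form a tight family, and the $\phi_j$ are twice continuously differentiable on $|t|\ge1$. There are $\lambda,\beta>0$ such that, for each $\delta>0$, some $c$ satisfies, for all large $n$ and all $j\le n$,*
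$$\frac1n\sum_{i=1}^n|\phi_i(t)|^2\ge c^{-1}e^{-2(\beta+\delta)|t|^\lambda}\ \ (t\in\mathbb R),\qquad \max_{0\le i\le 2}|\phi_j^{(i)}(t)|\le ce^{-(\beta-\delta)|t|^\lambda}\ \ (|t|\ge1).$$
*(2) As $|t|\to\infty$, $\phi_F(t)=(1+o(1))\phi_F^0(t)$, where $\phi_F^0(t)=A|t|^{\alpha}\exp(-\beta_F|t|^{\lambda_F})$, $A\ne0$ and $\alpha$ are real, and $\beta_F,\lambda_F>0$. Either $\lambda_F<\lambda$, or $\lambda_F=\lambda$ and $\beta_F<\beta$.*

Put $\kappa=0$ if $\lambda_F<\lambda$ and $\kappa=\beta_F/\beta$ otherwise. The setting with two error types in Assumptions 3.1–3.2 of MMF is covered, with $\kappa=0$, provided the two characteristic functions have no common zero and satisfy the derivative bounds. Normal errors with a smaller future variance are also covered, and $\kappa$ is then the ratio of the variances.

Define
$$\Psi_j(t)=\frac{\phi_j(-t)}{\sum_i|\phi_i(t)|^2},\qquad \Phi_n(t)=\frac{n|\phi_F(t)|^2}{\sum_i|\phi_i(t)|^2},\qquad v_K(h)=\int|\mathcal F_K(ht)|^2\Phi_n(t)dt .$$
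Uniformly in large $n$, the function $\Phi_n$ is bounded on compact sets and
$$\log\Phi_n(t)=(2+o(1))(1-\kappa)\beta|t|^\lambda,\qquad|t|\to\infty.\tag{2.1}$$

A *seed* is a real symmetric $K\in L_1$ with $\int K=1$ such that $\mathcal F_K(h\,\cdot)\phi_F\Psi_j\in L_1\cap L_2$ for all $h>0$ and all $j$. The last requirement is condition (2.2) of MMF. Symmetry is no restriction, since their estimators depend only on the even part of $K$. For a seed $v_K(h)<\infty$, so (2.1) and the Cauchy–Schwarz inequality give
$$\int|\mathcal F_K(t)||t|^idt<\infty\quad\text{for all }i\ge0.\tag{2.2}$$

With $a_l=a_{k,l}=2(-1)^{l+1}\binom{2k}{k+l}/\binom{2k}{k}$, the kernels of MMF are
$$M_k(u)=\sum_{l=1}^k\frac{a_l}{l}K\Big(\frac ul\Big),\qquad \mathcal F_{M_k}(t)=\sum_{l=1}^ka_l\mathcal F_K(lt).$$
By the binomial theorem,
$$w_k(y)\equiv1-\sum_{l=1}^ka_l\cos ly=\frac{4^k\sin^{2k}(y/2)}{\binom{2k}k},\qquad 1-\mathcal F_{M_k}(t)=\int K(u)w_k(tu)du.\tag{2.3}$$
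The estimator with bandwidth $h$ is $\hat\mu_k(x)=\hat d/\hat f$, where $\hat f=\sum_jZ_j$, $\hat d=\sum_jY_jZ_j$ and
$$Z_j=\frac1{2\pi}\int e^{it(W_j-x)}\mathcal F_{M_k}(ht)\phi_F(t)\Psi_j(t)dt .$$
When $\hat f=0$ we regard the estimation error as infinite. The CDH estimator is $\hat\mu_1$.

### 2.2 The flat-top ratio

For a symmetric kernel $M$ let
$$\theta(M)=\sup\{b_0/b_1:\ b_0,b_1>0,\ \ \mathcal F_M=1\text{ on }[0,b_0],\ \ \mathcal F_M=0\text{ on }[b_1,\infty)\},$$
with $\theta(M)=0$ if there is no such pair. The bias of the estimator is governed by the frequency $b_0/h$ and its variance by $b_1/h$, so a ratio close to one is desirable.

Passing from $\mathcal F_K$ to $\mathcal F_{M_k}$ multiplies the Mellin transform by the Dirichlet polynomial
$$D_k(s)=\sum_{l=1}^ka_ll^{-s}.$$
Expanding (2.3) at $y=0$ gives
$$D_k(0)=1,\qquad D_k(-2i)=0\ \ (i=1,\dots,k-1),\qquad D_k(-2k)\ne0.\tag{2.4}$$

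For the primes $p\le k$ let $z_p$ be independent and uniform on the unit circle. For $l=\prod p^{i_p}$ put $z(l)=\prod z_p^{i_p}$. The Jessen function of $D_k$ is
$$J_k(\sigma)=E\log\Big|\sum_{l=1}^ka_lz(l)l^{-\sigma}\Big|,\qquad\sigma\in\mathbb R.$$
By Lemma 1 it is continuously differentiable, except at $\sigma=-2$ when $k=2$. Moreover, $-J_k'(\sigma)/2\pi$ is the number of zeros of $D_k$ per unit height in the half-plane $\operatorname{Re}s>\sigma$. We set
$$\theta_k(r)=\exp J_k'(-r),\qquad \theta_k=\theta_k(0).$$

### 2.3 Main results

**Theorem 1.** *Let $k\ge1$, $r\ge0$ and $(k,r)\ne(2,2)$. The supremum of $\theta(M_k)$ over all seeds with $\int|K(u)||u|^rdu<\infty$ equals $\theta_k(r)$. In particular, the supremum over all seeds is $\theta_k$.*

**Theorem 2.**

1. *$\theta_k=1$ for $k\le6$, and $\theta_k<1$ for $k\ge7$.*
2. *$\theta_k(r)<1$ whenever $k\ge2$ and $r>2$.*
3. *For fixed $r\ge0$, $\log\theta_k(r)=-\frac12\log k+O(\log\log k)$ as $k\to\infty$.*

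**Remarks:** 1. The moment condition in Theorem 1 is the kernel condition in Assumption 2.2 of MMF with $q=\infty$. Their theory uses $k\ge2$ to accommodate larger $r$, and part 2 shows that any $r>2$ has a cost.

2. For $k=2$ good seeds are explicit. Given a symmetric kernel $M$ with compactly supported transform, the seed with $\mathcal F_K(t)=\frac34\sum_{i\ge0}4^{-i}\mathcal F_M(2^it)$ has $M_2=M$. For $k\ge7$, no seed produces a kernel $M_k$ with ratio close to one.

## 3 Rates of convergence

Fix a point $x$ and an integer $N\ge1$. Let $F(u)=(1-\cos u)/(\pi u^2)$ and $f_0(u)=\frac12[F(u-\frac\pi2)+F(u+\frac\pi2)]$. The two numerators in $f_0$ add up to 2. Hence this density satisfies
$$f_0(u)\ge\frac c{1+u^2},\qquad |f_0^{(i)}(u)|\le\frac{c_i}{1+u^2}\ \ (i\ge0),\qquad \mathcal F_{f_0}(t)=(1-|t|)_+\cos\frac{\pi t}2\in[0,e^{-|t|}].\tag{3.1}$$

Upper bounds are proved on the class $\mathcal P$ of all models with $\sup_jEY_j^2\le2$ and $f_T(x)\ge c_*$, where $0<c_*\le(f_0*f_{U^F})(0)$ is fixed. Lower bounds are proved on the subclass $\mathcal P_0$ in which $f_X=f_0(\cdot-x)$, the $\varepsilon_j$ are standard normal, and
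$$g\in\mathcal G=\{g\in C^N:\ \|g^{(i)}\|_\infty\le1,\ 0\le i\le N\}.$$
On $\mathcal P_0$ the first $N$ derivatives of $f_T$ and $d_T$ are bounded by $cf_T$. Thus $f_X$, $g$, $f_T$ and $\mu$ all have $N$ bounded derivatives, and the lower bounds hold under smoothness conditions of any finite order.

Put
$$t_n=\Big(\frac{\log n}{2\beta}\Big)^{1/\lambda},\qquad\ell_n=\beta_Ft_n^{\lambda_F}.$$
If $\kappa>0$, then $e^{-\ell_n}=n^{-\kappa/2}$. For $\gamma>0$, consider the supremum over a class of
$$P\big(|\hat\mu(x)-\mu(x)|>e^{-\gamma\ell_n}\big).$$
An estimator *attains* the exponent $\gamma$ on the class if this supremum tends to zero. It *misses* $\gamma$ if the lower limit is positive.

We allow $K=K_n$, $k=k_n$ and $h=h_n$ to be nonrandom sequences, and call them *admissible* if the next assumption holds.

**Assumption 3.1.** *(1) $\sup_n\|\mathcal F_{K_n}\|_\infty<\infty$ and $\int|K_n(u)|\min(1,h_n^2u^2)du\to0$.*

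*(2) $v_{K_n}(h_n)+v_{M_{k_n}}(h_n)=O(n)$.*

For a fixed seed and fixed $k$ it suffices that $h_n\to0$ and $\sum_{l\le k}v_K(lh_n)=O(n)$. Hence every bandwidth for which the bound in Theorem 1 of MMF tends to zero is admissible. Finally, let
$$\gamma^*(\theta)=\frac{\theta^{\lambda_F}}{1-\kappa+\kappa\theta^{\lambda_F}} .$$
This function increases continuously from $\gamma^*(0)=0$ to $\gamma^*(1)=1$.

**Theorem 3.** *Suppose Assumption 2.1 holds.*

1. *Every estimator misses every $\gamma>1$ on $\mathcal P_0$.*
2. *Fix $k$ and a seed. If $0<\gamma<\gamma^*(\theta(M_k))$, then $\hat\mu_k$ attains $\gamma$ on $\mathcal P$ with an admissible bandwidth.*

Since $\theta_1=1$, the minimax exponent is one. The next theorem is the lower bound for the class.

**Theorem 4.** *Under Assumptions 2.1 and 3.1, the estimator $\hat\mu_{k_n}$ misses $\gamma$ on $\mathcal P_0$ in each of the following cases:*

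1. *$k$ and the seed are fixed and $\gamma>\gamma^*(\theta(M_k))$;*
2. *$k$ is fixed and $\gamma>\gamma^*(\theta_k)$;*
3. *$k_n\to\infty$ and $\gamma>0$.*

Theorems 1–4 together give the following.

**Corollary.** *Under Assumption 2.1, for fixed $k$, the supremum of the exponents attained on $\mathcal P$ by $\hat\mu_k$ with admissible seeds and bandwidths is $\gamma^*(\theta_k)$. It equals the minimax exponent if and only if $k\le6$, and it is $k^{-\lambda_F/2+o(1)}$ as $k\to\infty$. Among fixed seeds with an absolute moment of order $r>2$ the supremum is $\gamma^*(\theta_k(r))$, which equals the minimax exponent only for $k=1$.*

**Remarks:** 1. For a fixed seed, (2.1) and $v_K(h)=O(n)$ force $h\ge c(\log n)^{-1/\lambda}$. The bound in Theorem 1 of MMF is therefore logarithmic. Every positive exponent is faster than all powers of $1/\log n$, and $\gamma^*(\theta_k)>0$ for every $k$.

2. Theorems 1 and 3 and the first two cases of Theorem 4 use only that $a_1,\dots,a_k$ are nonzero reals with sum one. For such weights the exceptional value of $r$ for $k=2$ is $\log_2|a_1/a_2|$, which we take to be nonzero, and Lemma 5 follows from $|w_k(y)|\le c\min(1,y^2)$.

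As an example, take the weights $a_l=(-1)^{l+1}\binom kl$ of Kerkyacharian et al. (2001). The minimax exponent can then be approached only for $k\le2$. Indeed, $2-2^{-s}$ has no zero in $\operatorname{Re}s>0$. The sign-change argument in the proof of Theorem 2 applies for $k=3$ with $(z_2,z_3)=(1,-1)$, and for $k\ge4$ with $z_2=1$, because $k<\binom k2$.

## 4 Particular seeds

Theorems 3 and 4 give the exact exponent of each fixed seed and fixed $k$.

If $K\ge0$, then (2.3) shows that $\mathcal F_{M_k}(t)<1$ for $t\ne0$, so $\theta(M_k)=0$. If $\mathcal F_K$ does not have compact support, as in Theorem 2 of MMF, then $\theta(M_k)=0$ by Lemma 4. In both cases every positive exponent is missed.

Next consider the seed with $\mathcal F_K(t)=(1-t^2)_+^3$, which MMF use in their simulations. For $|t|\le1/k$,
$$\mathcal F_{M_k}(t)=1-3D_k(-2)t^2+3D_k(-4)t^4-D_k(-6)t^6 .$$
By (2.4) this is constant exactly when $k\ge4$. In that case $\mathcal F_{M_k}(t)=1-a_k(1-k^2t^2)^3\ne1$ just to the right of $1/k$, and $\mathcal F_{M_k}(t)=a_1(1-t^2)^3\neq0$ on $(1/2,1)$. Hence $\theta(M_k)=0$ for $k\le3$ and $\theta(M_k)=1/k$ for $k\ge4$. The unique best order for this seed is $k=4$.

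With normal errors and $\kappa=1/2$, the best power of $1/n$ for this seed is therefore $1/34$. With the same $k=4$, the seeds of Theorem 1 give every power below the minimax value $1/4$. The simulation designs of MMF lie outside Assumption 2.1, because there the future error has the law of one of the past errors.

## 5 Summary

Under Assumptions 2.1 and 3.1, the worst-case rate exponent of an MMF predictor is governed by the flat-top ratio of its kernel. The best ratio is fixed by the zeros of $D_k$. Orders up to six lose nothing in the exponent if the seed is well chosen, while every higher order loses, and the best exponent tends to zero with $k$. We have not studied factors of smaller order, data-driven bandwidths, or sequences of seeds with unbounded Fourier transforms.

## Appendix - Proofs

We drop the index $k$ from $D_k$ and $J_k$ and write $D_z(s)=\sum_la_lz(l)l^{-s}$. Then $D(s+i\tau)=D_{z_\tau}(s)$, where $z_\tau=(p^{-i\tau})_{p\le k}$. Fix $\sigma^*\ge1$ such that $\sum_{l\ge2}|a_l|l^{-\sigma^*}\le|a_1|/2$.

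**Lemma 1.** *(a) $J$ is convex, equals $\log|a_1|$ on $[\sigma^*,\infty)$, and is continuously differentiable, except at $-2$ when $k=2$.*

*(b) If $J$ is differentiable at $\sigma$, the number of zeros of $D$ with $\operatorname{Re}s>\sigma$ and $y\le\operatorname{Im}s<y+R$ is $(-J'(\sigma)/2\pi+o(1))R$ as $R\to\infty$, uniformly in $y$. Moreover, $J'(\sigma)<0$ if and only if $D$ has a zero with $\operatorname{Re}s>\sigma$.*

*(c) Given $\sigma\in\mathbb R$ and $\delta>0$, there is $c>0$ such that every $s$ with $\operatorname{Re}s\ge\sigma$ is the center of a circle of radius at most $\delta$ on which $|D|\ge c$.*

*Proof.* For $\sigma\ge\sigma^*$, expand $\log(D_z(\sigma)/a_1)$ as a power series in the $z_p$. Every term has mean zero, so $J(\sigma)=\log|a_1|$.

For $k=1$ we have $J=0$. For $k=2$, Jensen's formula gives $J(\sigma)=\log\max(4,2^{-\sigma})-\log3$. For $k\ge3$ let $p$ be the largest prime not exceeding $k$. Then $p>k/2$ by Bertrand's postulate, so $D_z(\sigma)=A_z(\sigma)+a_pz_pp^{-\sigma}$, where $A_z$ does not involve $z_p$. By Jensen's formula,
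$$J(\sigma)=E\log\max\{|A_z(\sigma)|,\ |a_p|p^{-\sigma}\}.$$
A polynomial of constant modulus on the torus is a monomial, and $A_z$ contains the terms $l=1,2$. Thus $|A_z(\sigma)|^2$ is a nonconstant trigonometric polynomial, and for each $\sigma$ the two entries of the maximum differ almost surely. The integrand is locally Lipschitz in $\sigma$, uniformly in $z$. Dominated convergence shows that $J$ is continuously differentiable.

Take $\psi(u+iy)=\psi_1(u)\psi_2(y)$ with nonnegative $\psi_1,\psi_2\in C_c^\infty$ and $\int\psi_2=1$. Let
$$\Xi(z)=\sum_{D_z(\rho)=0}\psi(\rho)=\frac1{2\pi}\int_{\mathbb C}\log|D_z|\,\Delta\psi .$$
By Hurwitz's theorem $\Xi$ is continuous on the torus. Since $E\log|D_z(s)|=J(\operatorname{Re}s)$, we have $E\Xi=(2\pi)^{-1}\int J\psi_1''$. This is nonnegative for all $\psi_1\ge0$, so $J$ is convex and $E\Xi=(2\pi)^{-1}\int\psi_1dJ'$. This completes (a).

The numbers $\log p$ are rationally independent. By the Kronecker–Weyl theorem, $R^{-1}\int_y^{y+R}\Xi(z_\tau)d\tau\to E\Xi$ uniformly in $y$. Boundedness of $\Xi$ shows that $D$ has a bounded number of zeros per unit height in any vertical strip. Therefore
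$$\frac1R\sum_{D(\rho)=0,\ y\le\operatorname{Im}\rho<y+R}\psi_1(\operatorname{Re}\rho)\to\frac1{2\pi}\int\psi_1dJ'$$
uniformly in $y$. No zero has real part above $\sigma^*$. Approximating the indicator of $(\sigma,\sigma^*+1)$ from above and below gives the count in (b).

If there is a zero with real part above $\sigma$, choose $\psi$ positive there, with $\psi_1$ supported in $(\sigma,\infty)$. Continuity of $\Xi$ gives $E\Xi>0$, so $J'(\sigma)<0$. The converse follows from the count.

Part (c) is clear for $\operatorname{Re}s\ge\sigma^*+\delta$. For each $z$ and each $u\in[\sigma,\sigma^*+\delta]$, some circle about $u$ of radius at most $\delta$ avoids the zeros of $D_z$. The same radius works, with a common lower bound, for all nearby pairs $(z,u)$. Compactness and the identity $D(s+i\tau)=D_{z_\tau}(s)$ finish the proof. □

**Lemma 2.** *Let $\varphi\in L_\infty(0,\infty)$ satisfy $\int_1^\infty|\varphi(t)|t^idt<\infty$ for all $i$. Suppose that $m(t)=\sum_la_l\varphi(lt)$ equals 1 a.e. on $(0,b_0)$ and 0 a.e. on $(b_1,\infty)$, where $b_0,b_1>0$.*

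*(a) If $(k,r)\neq(2,2)$ and $\varphi(t)=Q(t)+O(t^r)$ on $(0,1)$ for a polynomial $Q$, then $b_0/b_1\le\theta_k(r)$. For $r=0$ this condition always holds.*

*(b) If instead $a_l=2(-1)^{l+1}$ for all $l\ge1$ and $\varphi$ has bounded support, no such $b_0,b_1$ exist.*

*Proof.* Clearly $b_0\le b_1$. Put $L=\log(b_1/b_0)$. The function
$$G(s)=b_0^s+s\int_{b_0}^{b_1}m(t)t^{s-1}dt$$
is entire, $G(0)=1$, and $|(b_0b_1)^{-s/2}G(s)|\le c(1+|s|)e^{L|\operatorname{Re}s|/2}$. Let $n_G(u)$ be the number of its zeros in $|s|\le u$. Jensen's formula gives
$$\int_0^R\frac{n_G(u)}udu\le\frac{LR}\pi+O(\log R).\tag{A.1}$$
For $\operatorname{Re}s>0$ we have $G(s)=s\int_0^\infty m(t)t^{s-1}dt$, and $\tilde\varphi(s)=\int_0^\infty\varphi(t)t^{s-1}dt$ is holomorphic there.

(a) Subtracting $Q$ on $(0,1)$ continues $\tilde\varphi$ meromorphically to $\operatorname{Re}s>-r$, with finitely many poles. In this half-plane $G(s)=sD(s)\tilde\varphi(s)$. By Lemma 1(b), $n_G(u)\ge(-J'(-r)/\pi+o(1))u$. Now (A.1) yields $L\ge-J'(-r)$.

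(b) By Fubini's theorem, $G(s)=2s(1-2^{1-s})\zeta(s)\tilde\varphi(s)$ for $\operatorname{Re}s>1$, and by continuation for $\operatorname{Re}s>0$. The number of zeros of $\zeta$ with $0<\operatorname{Re}s<1$ and $|\operatorname{Im}s|\le u$ is asymptotic to $\pi^{-1}u\log u$ (Titchmarsh, 1986, Theorem 9.4). This contradicts (A.1). □

The next lemma uses the classical device of moving the zeros of a trigonometric function by bounded amounts; compare Levinson (1940).

**Lemma 3.** *Let $J$ be differentiable at $\sigma$ and let $L>-J'(\sigma)$. There is an entire $G$ such that $G(0)=1$, $G/D$ is holomorphic in $\operatorname{Re}s>\sigma$, and*
$$|G(s)|\le c_i(1+|s|)^{-i}\max(1,e^{-L\operatorname{Re}s})\quad\text{for all }i\ge0.\tag{A.2}$$

*Proof.* Choose $L'\in(-J'(\sigma),L)$. List the zeros $\rho$ of $D$ in $\operatorname{Re}s>\sigma$ with multiplicity. The zeros $\nu$ of $\cosh(L's/2)$ lie on the imaginary axis with spacing $2\pi/L'$.

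Cut the plane into half-open horizontal strips of height $2\pi q/L'$, with $q$ an integer. Each strip contains $q$ points $\nu$. By Lemma 1(b), for large $q$ it contains at most $q$ points $\rho$. Hence there is an injection $\rho\mapsto\nu_\rho$ with $|\rho-\nu_\rho|\le c$. Since $D(0)=1$, we also have $|\rho|\ge c|\nu_\rho|$. Define
$$G_0(s)=\cosh\frac{L's}2\prod_\rho\frac{1-s/\rho}{1-s/\nu_\rho},\qquad\text{where}\quad\frac{1-s/\rho}{1-s/\nu_\rho}=1+\frac{s(\rho-\nu_\rho)}{\rho(\nu_\rho-s)}.$$

Let $s$ be at distance at least $\pi/(2L')$ from all $\nu$. Then
$$\sum_\nu\frac{|s|}{|\nu||\nu-s|}\le\sum_{|\nu|\le2|s|}\Big(\frac1{|\nu|}+\frac1{|\nu-s|}\Big)+\sum_{|\nu|>2|s|}\frac{2|s|}{|\nu|^2}\le c\log(2+|s|).$$
Thus the product converges, and $|G_0(s)|\le c(2+|s|)^ce^{L'|\operatorname{Re}s|/2}$ for such $s$. The poles of the product are simple and are cancelled by the hyperbolic cosine. So $G_0$ is entire, and the maximum principle extends the bound to all $s$. Also, $G_0(0)=1$ and $G_0$ vanishes at each $\rho$ to the required order.

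Take $\chi\in C_c^\infty(L'-L,0)$ with $\int\chi=1$ and put
$$G(s)=e^{-L's/2}G_0(s)\int\chi(y)e^{sy}dy .$$
Repeated integration by parts in the last factor gives (A.2). □

**Proof of Theorem 1.** Let $K$ be a seed with an absolute moment of order $r$. Taylor's formula for the cosine gives $\mathcal F_K(t)=Q(t)+O(|t|^r)$ for a polynomial $Q$. By (2.2) and Lemma 2(a), $\theta(M_k)\le\theta_k(r)$.

Conversely, let $L>-J'(-r)$. Choose $\delta>0$ so small that $J$ is differentiable at $-r-3\delta$ and $L>-J'(-r-3\delta)$. Take $G$ from Lemma 3 with $\sigma=-r-3\delta$ and put $H=G/D$. By Lemma 1(c), (A.2) and the maximum principle, $|H(s)|\le c_i(1+|s|)^{-i}$ on $\operatorname{Re}s\ge-r-\delta$ for all $i$. For $t>0$ define
$$\varphi(t)=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}s=1}H(s)t^{-s}\frac{ds}s .$$

Moving the line of integration to the right shows that $\varphi(t)=0$ for $t\ge1$. Moving it to $\operatorname{Re}s=-r-\delta$ picks up the residue $H(0)=1$ and gives
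$$|(\varphi-1)^{(j)}(t)|\le c_jt^{r+\delta-j},\qquad t>0,\ j\ge0.\tag{A.3}$$
Furthermore,
$$\sum_la_l\varphi(lt)=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}s=1}G(s)t^{-s}\frac{ds}s=1\qquad\text{for }0<t\le e^{-L},$$
because by (A.2) the line can then be moved arbitrarily far to the left.

Extend $\varphi$ evenly, with $\varphi(0)=1$. It remains to show that $\varphi$ is the transform of a kernel with the required moment. Take an even $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Then
$$\varphi(t)=\chi(t)+\sum_{j\ge0}(\varphi(t)-1)[\chi(2^jt)-\chi(2^{j+1}t)].$$
By (A.3) the $j$th term is $2^{-j(r+\delta)}\chi_j(2^jt)$, where $\chi_j$ is supported in $[-2,2]$ and each of its derivatives is bounded uniformly in $j$. The inverse transform of this term has norm at most $c2^{-j\delta}$ in $L_1((1+|u|^r)du)$.

Summing over $j$ gives a real symmetric $K$ with $\mathcal F_K=\varphi$ and $\int|K(u)|(1+|u|^r)du<\infty$. It is a seed because $\varphi(0)=1$ and $\varphi$ has compact support. By construction $\theta(M_k)\ge e^{-L}$. □

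**Proof of Theorem 2.** 1. Write $C_l=\binom{2k}{k+l}$, so that $D$ is a positive multiple of $\sum_l(-1)^{l+1}C_ll^{-s}$. For $k=1,\dots,5$ the inequality $C_1>\sum_{l\ge2}C_l$ reads
$$1>0,\qquad4>1,\qquad15>7,\qquad56>37,\qquad210>176 .$$
Hence $D$ has no zero in $\operatorname{Re}s>0$.

For $k=6$ and $\operatorname{Re}s>0$, put $y=2^{-s}$ and $\xi=1-\operatorname{Re}y>0$. The sum equals
$$(792-495y-66y^2)+3^{-s}(220-y)+12\cdot5^{-s}.$$
The real part of the first bracket is at least $231+495\xi$. Also $|220-y|^2\le219^2+440\xi\le(219+2\xi)^2$. The real part of the sum is therefore at least
$$231+495\xi-(219+2\xi)-12=493\xi>0 .$$
By Lemma 1(b), $\theta_k=1$ for $k\le6$.

Now let $k\ge7$. By Lemma 1(a) it suffices to prove $J(0)>\log a_1$. This means $E\log|P(z)|>\log C_1$ for the polynomial $P(z)=\sum_l(-1)^{l+1}C_lz(l)$. By Jensen's formula, setting some of the variables to zero does not increase $E\log|P|$. We have
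$$\frac{C_3}{C_1-C_2}=\frac{(k-1)(k-2)}{3(k+3)},\qquad\frac{C_4}{C_1-C_2}=\frac{(k-1)(k-2)(k-3)}{3(k+3)(k+4)}.$$
Both ratios increase with $k$. The first equals 1 at $k=7$ and the second equals $8/7$ at $k=11$.

If $k\ge11$, keep only $z_2$ and let $z^*=1$. Then $P(z^*)\le C_1-C_2-C_4<0$. If $7\le k\le10$, keep $z_2,z_3$ and let $z^*=(1,-1)$. Then, with $C_l=0$ for $l>k$,
$$P(z^*)=(C_1-C_2-C_3)-(C_4-C_6)-(C_8-C_9)<0.$$

In both cases $P(0)=C_1>0$, so $y\mapsto P(yz^*)$ has a zero in $(0,1)$. By Rouché's theorem, $y\mapsto P(yz)$ has a zero in the open unit disc for all $z$ near $z^*$. By Jensen's formula, the mean of $\log|P(yz)|$ over $|y|=1$ is at least $\log C_1$ for every $z$, and is strictly larger near $z^*$. Averaging over $z$ proves the claim.

2. By (2.4), $D(-2)=0$ for $k\ge2$. Apply Lemma 1(b).

3. We have $|a_l|=2\prod_{i=1}^l\big(1-\frac{2i-1}{k+i}\big)$. Hence $|a_l|\le2e^{-l^2/(2k)}$, and for large $k$ also $|a_l|\ge c$ when $l\le2\sqrt k$. Fix $\sigma<1/2$. By concavity of the logarithm and orthogonality of the $z(l)$,
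$$2J(\sigma)\le\log\sum_la_l^2l^{-2\sigma}\le(\tfrac12-\sigma)\log k+O(1).$$

An integer $l\le k$ has at most one prime factor above $\sqrt k$. Thus $D_z(\sigma)=B+\sum_{p>\sqrt k}z_pB_p$, where $B$ and the $B_p$ are polynomials in the remaining variables, and $B_p$ has constant term $a_pp^{-\sigma}$. Multiply all $z_p$ with $p>\sqrt k$ by one more independent uniform variable, which leaves their joint law unchanged. Apply Jensen's formula in that variable, and then set the remaining variables to zero. This gives
$$J(\sigma)\ge E\log\Big|\sum_{p>\sqrt k}z_pB_p\Big|\ge E\log\Big|\sum_{p>\sqrt k}a_pp^{-\sigma}z_p\Big| .$$

The inequality of Ullrich (1988) states that $E\log|\sum b_pz_p|\ge\frac12\log\sum|b_p|^2-c$ for all complex $b_p$, with an absolute constant $c$. By the prime number theorem there are at least $c\sqrt k/\log k$ primes in $(\sqrt k,2\sqrt k]$. Together with the upper bound this yields
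$$2J(\sigma)=(\tfrac12-\sigma)\log k+O(\log\log k).$$
By convexity, $J'(-r)$ lies between the difference quotients of $J$ over $[-r-\frac14,-r]$ and $[-r,-r+\frac14]$. Both are $-\frac12\log k+O(\log\log k)$. □

**Lemma 4.** *If $K$ is a seed and $\mathcal F_{M_k}=0$ on $[b,\infty)$, then $\mathcal F_K=0$ on $[b,\infty)$.*

*Proof.* The integral $I=\int_b^\infty|\mathcal F_K(t)|t^{\sigma^*-1}dt$ is finite by (2.2). For $t\ge b$ we have $a_1\mathcal F_K(t)=-\sum_{l\ge2}a_l\mathcal F_K(lt)$. By the choice of $\sigma^*$, $I\le I/2$. □

From now on we translate $X$ so that $x=0$. Since $\sum_j\Psi_j\phi_j=1$,
$$\sum_jEZ_jg(X_j)=\frac1{2\pi}\int\mathcal F_{M_k}(ht)\phi_F(t)\mathcal F_{gf_X}(t)dt,\qquad d_T(0)=\frac1{2\pi}\int\phi_F(t)\mathcal F_{gf_X}(t)dt.\tag{A.4}$$
The first expression is $E\hat d$. Taking $g=1$ gives $E\hat f$ and $f_T(0)$.

For $\gamma>0$ with $\kappa\gamma<1$ put
$$\epsilon_n=e^{-\gamma\ell_n}=n^{-\kappa\gamma/2+o(1)},\qquad\underline u=\gamma^{1/\lambda_F},\qquad\bar u=\Big(\frac{1-\kappa\gamma}{1-\kappa}\Big)^{1/\lambda}.$$
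A direct calculation shows that, for $0\le\theta\le1$,
$$\gamma-\gamma^*(\theta)\ \text{ has the same sign as }\ \underline u/\bar u-\theta.\tag{A.5}$$
Note also that every power of $t_n$ is $e^{o(\ell_n)}$.

**Proof of Theorem 3.** 1. We use two hypotheses and a heavy-tailed design, following Fan (1991). Take $u\in(1,\gamma^{1/\lambda_F})$, put $\tau=ut_n$, and let $g_\pm(v)=\pm\tau^{-N}\cos\tau v$. For large $n$ these belong to $\mathcal G$. By (A.4), (3.1) and Assumption 2.1(2), the two values of $\mu(0)$ differ by $\exp(-(u^{\lambda_F}+o(1))\ell_n)$. This eventually exceeds $2e^{-\gamma\ell_n}$.

Let $p_\pm$ be the two densities of $(Y_j,W_j)$ and $f_\varepsilon$ the standard normal density. Tightness and (3.1) give, uniformly in $j$ and $n$,
$$f_{W_j}(w)\ge c/(1+w^2).\tag{A.6}$$
Hence $p_+(y,w)\ge cf_\varepsilon(|y|+1)/(1+w^2)$.

The function $f_\varepsilon(y-\tau^{-N}\cos\vartheta)-f_\varepsilon(y+\tau^{-N}\cos\vartheta)$ changes sign when $\pi$ is added to $\vartheta$. Its Fourier series is therefore $\sum_{\nu\text{ odd}}q_\nu(y)e^{i\nu\vartheta}$, and $|q_\nu(y)|\le f_\varepsilon((|y|-1)_+)$. It follows that $p_+-p_-=\sum_{\nu\text{ odd}}q_\nu(y)R_\nu(w)$, where $\mathcal F_{R_\nu}(t)=\mathcal F_{f_0}(t+\nu\tau)\phi_j(t)$. By Plancherel's theorem, applied to this transform and its derivative,
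$$\int(1+w^2)|R_\nu(w)|^2dw\le c\exp\big(-2(\beta-\delta)(|\nu|\tau-1)^\lambda\big)$$
for every small $\delta>0$.

The integral of $f_\varepsilon((|y|-1)_+)^2/f_\varepsilon(|y|+1)$ is finite. Minkowski's inequality thus gives $\iint(p_+-p_-)^2/p_+\le n^{-u^\lambda+o(1)}=o(1/n)$, uniformly in $j$. The total variation distance between the two laws of the sample tends to zero. So under one of them any estimator errs by more than $e^{-\gamma\ell_n}$ with probability at least $\frac12-o(1)$.

2. By (A.5) there are $b_0,b_1$ as in the definition of $\theta(M_k)$ with $b_0/b_1>\underline u/\bar u$. Choose $u<\bar u$ with $ub_0/b_1>\underline u$, and let $h=b_1/(ut_n)$. On $\mathcal P$ we have $|\mathcal F_{gf_X}|\le\sqrt2$. By (A.4), the biases of $\hat d$ and $\hat f$ are at most
$$c\int_{|t|>b_0/h}|\phi_F(t)|dt=\exp\big(-((ub_0/b_1)^{\lambda_F}+o(1))\ell_n\big)=o(\epsilon_n).$$

By the Cauchy–Schwarz inequality, $Z_j^2\le ch^{-1}\int|\mathcal F_{M_k}(ht)\phi_F(t)\Psi_j(t)|^2dt$. With (2.1), both variances are therefore at most
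$$c\,v_{M_k}(h)/(nh)\le n^{(1-\kappa)u^\lambda-1+o(1)}=o(\epsilon_n^2).$$
These bounds are uniform on $\mathcal P$, where $f_T(0)\ge c_*$ and $|d_T(0)|\le c$. Chebyshev's inequality shows that $\gamma$ is attained. By Lemma 4 the same bound holds for $v_K(h)$, so the bandwidth is admissible. □

**Lemma 5.** *Under Assumption 3.1, on $\mathcal P_0$ we have $\sum_jEZ_j^2=O(1)$ and $E\hat f\to f_T(0)$. In particular, $\hat f=O_p(1)$.*

*Proof.* Since $f_{W_j}\le\|f_0\|_\infty$, Plancherel's theorem gives $\sum_jEZ_j^2\le cv_{M_{k_n}}(h_n)/n=O(1)$.

The function $w_k$ is nonnegative, increases on $[0,\pi]$, and has mean one on each interval $[j\pi,(j+1)\pi]$. For $0\le y\le1$, $w_k(y)\le(2k+1)(y/2)^{2k}\le y^2$. Hence $\int_0^yw_k\le2y\min(1,y^2)$ for all $y\ge0$ and all $k$. Integration by parts yields $\int_0^\infty e^{-t}w_k(tv)dt\le12\min(1,v^2)$. By (A.4), (2.3) and (3.1),
$$|E\hat f-f_T(0)|\le c\int|K_n(u)|\min(1,h_n^2u^2)du\to0.\qquad\square$$

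For $u>0$ put
$$\varphi_n(u)=\mathcal F_{K_n}(h_nt_nu),\qquad m_n(u)=\sum_{l\le k_n}a_{k_n,l}\varphi_n(lu).$$
Let $a_{\infty,l}=\lim_ka_{k,l}=2(-1)^{l+1}$.

**Lemma 6.** *Let Assumption 3.1 hold and $k_n\to k\le\infty$. Every subsequence has a further subsequence and a function $\varphi\in L_\infty(0,\infty)$ with bounded support such that, on each interval $[u_0,u_1]\subset(0,\infty)$, the $m_n$ are bounded in $L_1$ and converge weakly to $m(u)=\sum_la_{k,l}\varphi(lu)$.*

*Proof.* The $\varphi_n$ are uniformly bounded, so a subsequence converges weak-$*$ to some $\varphi\in L_\infty$. Define $B$ by $(1-\kappa)B^\lambda=4$. By (2.1), $\Phi_n(t_nu)\ge n^{(1-\kappa)u^\lambda/2}$ for $u\ge B$ and large $n$. Therefore
$$\Big(\int_B^\infty|\varphi_n|\Big)^2\le\frac{v_{K_n}(h_n)}{t_n}\int_B^\infty n^{-(1-\kappa)u^\lambda/2}du=O(1/n).$$
Thus $\varphi=0$ a.e. on $(B,\infty)$.

We have $|a_{k_n,l}|\le2$ and $\sum_{v/u_1\le l\le v/u_0}l^{-1}\le u_1/u_0$ for every $v>0$. Hence the terms of $m_n$ with $l>B/u_0$ have total norm at most $2(u_1/u_0)\int_B^\infty|\varphi_n|\to0$ in $L_1[u_0,u_1]$. The other terms are finite in number, uniformly bounded and weakly convergent. □

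**Lemma 7.** *Let Assumption 3.1 hold and $\kappa\gamma<1$. Suppose that, along the subsequence in Lemma 6,*
$$\sup_{\mathcal P_0}P\big(|\hat\mu_{k_n}(0)-\mu(0)|>\epsilon_n\big)\to0.$$
*Then $m=1$ a.e. on $(0,\underline u)$ and $m=0$ a.e. on $(\bar u,\infty)$.*

*Proof.* Write $\mu_g$ for $\mu(0)$. It is linear in $g$, and $|\mu_g|\le1$ on $\mathcal G$. The law of $(X_j,W_j,\varepsilon_j)_{j\le n}$ does not depend on $g$. Since $\hat f=O_p(1)$, the hypothesis implies that for every sequence $g_n\in\mathcal G$,
$$\sum_jZ_j\big(g_n(X_j)+\varepsilon_j-\mu_{g_n}\big)=O_p(\epsilon_n).\tag{A.7}$$

*Step 1: from probabilities to moments.* Take $g_n=0$. The sum $\sum Z_j\varepsilon_j$ is distributed as $(\sum Z_j^2)^{1/2}$ times an independent standard normal variable. Hence $\sum Z_j^2=O_p(\epsilon_n^2)$.

Put $\bar\epsilon_n=\ell_n\epsilon_n$ and $\bar Z_j=Z_jI(|Z_j|\le\bar\epsilon_n)$. Then $P(\sum Z_j^2>\bar\epsilon_n^2)\to0$, and by independence $\sum_jP(Z_j\ne\bar Z_j)\to0$. The Cauchy–Schwarz inequality and Lemma 5 give
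$$\sum_jE|Z_j-\bar Z_j|\to0.\tag{A.8}$$

The sum $S=\sum\bar Z_j^2$ has variance at most $\bar\epsilon_n^2ES$. If $ES>8\bar\epsilon_n^2$, Chebyshev's inequality gives $P(S>4\bar\epsilon_n^2)\ge1/2$, which is impossible for large $n$. Thus
$$\sum_jE\bar Z_j^2\le8\bar\epsilon_n^2.\tag{A.9}$$

Subtracting the case $g_n=0$ from (A.7), we see that $\sum\bar Z_j(g_n(X_j)-\mu_{g_n})=O_p(\epsilon_n)$. By (A.9) the variance of this sum is at most $32\bar\epsilon_n^2$. Therefore
$$\sum_jE\bar Z_j\big(g_n(X_j)-\mu_{g_n}\big)=O(\bar\epsilon_n).\tag{A.10}$$

*Step 2: test functions.* Let $\eta$ be real, smooth and supported in $[u_0,u_1]\subset(0,\infty)$. Define a real even function $\psi_n$ and a regression function $g_n^*$ by
$$\mathcal F_{\psi_n}(t)=\frac{\pi\,\eta(|t|/t_n)}{t_n\,\phi_F^0(t)},\qquad g_n^*=\frac{\psi_n}{f_0}.$$
By (A.4), Assumption 2.1(2) and Lemma 6,
$$\sum_jEZ_jg_n^*(X_j)\to\int m\eta,\qquad f_T(0)\,\mu_{g_n^*}\to\int\eta.\tag{A.11}$$

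We use the inequality $(1+w^2)|\psi(w)|\le\|\mathcal F_\psi\|_1+\|\mathcal F_\psi''\|_1$ twice. First apply it to the derivatives of $\psi_n$, and note that $|(1/f_0)^{(i)}(w)|\le c(1+w^2)$ by (3.1). This shows that $g_n^*/\Lambda_n\in\mathcal G$ for some
$$\Lambda_n=\exp\big((u_1^{\lambda_F}+o(1))\ell_n\big).$$
Next apply it to $\psi_n*f_{U_j}$, whose transform is $\mathcal F_{\psi_n}\phi_j$. By (A.6) and the derivative bounds in Assumption 2.1,
$$\Delta_n\equiv\sup_{j,w}\big|E(g_n^*(X_j)|W_j=w)\big|=\sup_{j,w}\frac{|\psi_n*f_{U_j}(w)|}{f_{W_j}(w)}\le n^{-(1-\kappa)u_0^\lambda/2+o(1)}.$$

*Step 3: high frequencies.* Let $u_0>\bar u$. Since $Z_j$ is a function of $W_j$, (A.8) and (A.9) give
$$\Big|\sum_jEZ_jg_n^*(X_j)\Big|\le\Delta_n\big(o(1)+\sqrt{8n}\,\bar\epsilon_n\big)\le n^{[1-\kappa\gamma-(1-\kappa)u_0^\lambda]/2+o(1)}\to0.$$
By (A.11), $\int m\eta=0$.

*Step 4: low frequencies.* Let $u_1<\underline u$, so that $\Lambda_n\bar\epsilon_n\to0$. Apply (A.10) to $g_n^*/\Lambda_n$, and condition on $W_j$ in the terms containing $Z_j-\bar Z_j$. With (A.8) we obtain
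$$\Big|\sum_jEZ_j\big(g_n^*(X_j)-\mu_{g_n^*}\big)\Big|\le c\Lambda_n\bar\epsilon_n+\big(\Delta_n+|\mu_{g_n^*}|\big)\sum_jE|Z_j-\bar Z_j|\to0.$$
By Lemma 5, $\sum_jEZ_j\to f_T(0)$. Hence (A.11) gives $\int m\eta=\int\eta$.

Since $\eta$ is arbitrary in Steps 3 and 4, the lemma follows. □

**Proof of Theorem 4.** An estimator that misses $\gamma$ also misses every larger exponent. All three thresholds are at most one, so we may assume $\kappa\gamma<1$.

Suppose $\gamma$ is not missed. Then the supremum of the error probabilities tends to zero along a subsequence. Lemmas 6 and 7 give a bounded $\varphi$ with bounded support such that $m=\sum_la_{k,l}\varphi(l\,\cdot)$ equals 1 a.e. on $(0,\underline u)$ and 0 a.e. on $(\bar u,\infty)$.

In case 3 this contradicts Lemma 2(b). In case 2, Lemma 2(a) gives $\underline u/\bar u\le\theta_k$. By (A.5) this means $\gamma\le\gamma^*(\theta_k)$, a contradiction.

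In case 1, pass to a further subsequence along which $h_nt_n\to\tau\in[0,\infty]$. If $\tau=0$ then $m\equiv1$, and if $\tau=\infty$ then $m\equiv0$. Both are impossible, so $m(u)=\mathcal F_{M_k}(\tau u)$ with $0<\tau<\infty$. Thus $\theta(M_k)\ge\underline u/\bar u$, and (A.5) again gives a contradiction. □
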